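# Backtesting the Free Option of ePBS: Strategic Builders and Many Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

Under enshrined Proposer–Builder Separation (ePBS), a builder can withhold a committed payload after seeing later prices, leaving the slot empty. Mazorra, Öz, Schlegel and Wu estimate how often this would happen by replaying blocks that were built without the option. They expect such a backtest to understate the problem. We ask by how much.

We allow any number of correlated assets. We assume Gaussian returns, linear price impact, builders who maximize the profit of their own slot, and swap fees of at most a fixed multiple of one-slot volatility. Let $K$ be the sum of atomic MEV, the withholding penalty and total loss-versus-rebalancing per slot, divided by the top eigenvalue of the liquidity-weighted covariance matrix. The backtested miss rate is $e^{-\Theta(K)}$. The long-run miss rate and net option value under strategic builders equal their backtested values up to a factor $1+O(e^{-cK})$. The constants depend only on the fee multiple and on the window's share of the slot.

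The fee restriction cannot be dropped: without it, the backtested rate can tend to 0 while the strategic rate tends to 1. We also find that new liquidity can improve liveness. With an 8-second window and a sufficiently large penalty, listing an independent asset lowers the miss rate if its loss-versus-rebalancing is below a threshold of about 68.6% of the top eigenvalue, and raises it above that threshold.

## 1 Introduction

EIP-7732 [1] moves the exchange between Ethereum's proposers and builders into the protocol. The winning builder commits to a payload at the start of a 12-second slot and delivers the data later. For roughly 8 seconds it can watch external prices and still void the block by holding data back. This is the *free option* studied by Mazorra, Öz, Schlegel and Wu [2].

Their evidence on its size comes from a backtest. They take historical blocks, mark the arbitrage trades to market at the end of the window, and count the blocks whose value has become negative. They find 0.82%, and they evaluate penalties and shorter windows in the same way. They also note that these blocks were built without the option in mind, so the estimates are probably too low.

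The backtest omits two effects. First, a builder who can cancel trades differently: it takes larger positions and may bet on correctly priced pools. Second, its decisions change later slots. An empty slot leaves prices stale and a revealed bet moves them, so the next builder faces a different market. The first effect alone can be large. In the example of [2] with one correctly priced pool and no atomic MEV, the backtest sees no trade, while the strategic builder withholds more than half the time.

In this paper we bound the combined error of both effects. We extend the Gaussian, linear-impact example of [2] to many assets, swap fees and an infinite sequence of slots (cf. Section 2). We then compare strategic play with the backtest (cf. Section 3) and derive consequences for mitigation (cf. Section 4). Within this model, our contributions are as follows:

1. In a single slot, we give sharp bounds on the exercise probability and net option value for every mean-zero return distribution with finite variance. They depend on the top eigenvalue of the covariance and not on the number of assets (Proposition 1).
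2. With Gaussian returns and fees bounded relative to volatility, a backtested miss rate of $\alpha$ implies a long-run strategic miss rate of $\alpha(1+O(\alpha^c))$. Net option values agree to the same precision. The bound is uniform in the number of assets, their correlations, their liquidity and the penalty (Theorem 1).
3. With large fees, no atomic MEV and no penalty, the backtest can report almost no misses while strategic builders miss almost every slot (Proposition 3).
4. For Gaussian returns and large penalties, we find the exact exponential decay of the miss rate, and the threshold below which a new independent market lowers it (Theorem 2).

### 1.1 Background and Related Work

**The free option.** The theory in [2] treats one risky asset in one slot. It shows that the builder overshoots the external price, and predicts that exercise becomes more likely as liquidity grows. We reuse two of its ideas: the builder's first-order condition, and the envelope identity linking value to exercise probability. Later work on ePBS studies the block auction [3, 4]; in [4] the option is explicitly assumed away. A related cancellation right, held by dealers, is the last look of foreign exchange markets [5]. We know of no earlier bound on the error of the backtest, and no analysis of the option's long-run miss rate with many assets.

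**Arbitrage with fees.** Loss-versus-rebalancing (LVR) [6] is the profit that arbitrageurs extract from a pool that charges no fee. With fees, they push the price gap back into a no-trade band at each block [7, 8]. That process is our model of historical blocks.

**Techniques.** Our comparison of two price processes uses a standard telescoping argument for perturbed Markov chains [9]. Convexity and Gaussian isoperimetry have been combined before to bound lower tails; see [10]. Our Lemma 4 uses them to compare a lower tail with the backtested miss probability.

## 2 The Free Option with Many Assets

There are $d$ risky assets, each with one pool against the numéraire. As in the example of [2], price impact is linear. Suppose pool $i$ has depth $L_i$ and fee $\varphi_i$, and the external price exceeds its price by a fraction $\delta$. A trade of notional $N$ earns $\delta N-N^2/L_i-\varphi_i|N|$ and lowers the gap by $2N/L_i$.

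Rescale by $y_i=N/\sqrt{L_i}$, $x_i=\sqrt{L_i}\,\delta/2$ and $\gamma_i=\sqrt{L_i}\,\varphi_i/2$. A trade $y\in\mathbb R^d$ then moves the gap vector from $x$ to $x-y$. Relative to withholding, revealing the block is worth
$$\Pi(y;x)=m+2\langle y,x\rangle-|y|^2-2\sum_i\gamma_i|y_i|.$$
The **stake** $m\ge0$ is atomic MEV plus the penalty for withholding. The bid is sunk.

The option window is a fraction $\theta\in(0,1)$ of the slot, so 8 seconds corresponds to $\theta=2/3$. In slot $t$, external prices move the gap by $r_t\sim N(0,\theta\Sigma)$ during the window and by $w_t\sim N(0,(1-\theta)\Sigma)$ afterwards. These shocks are independent of each other and of the past, and $\Sigma$ is positive definite. Write $\xi_t=r_t+w_t$.

The matrix $\Sigma$ is the covariance of one-slot returns, weighted by $\sqrt{L_iL_j}/4$. Its entry $\Sigma_{ii}$ is the LVR of pool $i$ per slot. Let $\lambda$ be its largest eigenvalue, and define
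$$K=\frac{m+\operatorname{tr}\Sigma}{\lambda}\ \ge 1.$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $Z$ for a standard normal variable.

### 2.1 One Slot

Let $T$ be the projection onto the no-trade box $\prod_i[-\gamma_i,\gamma_i]$. Without the option, the optimal trade and the block value are
$$y^0(x)=x-T(x),\qquad B(x)=m+|y^0(x)|^2.$$
The function $B$ is convex with gradient $2y^0$. Both $y^0$ and $\sqrt B$ are 1-Lipschitz.

The backtest keeps the trade $y^0$ and marks it to market. Its **exercise probability** and **net option value** are
$$q^0(x)=\Pr[\Pi(y^0(x);x+r)<0],\qquad v^0(x)=E\big[(-\Pi(y^0(x);x+r))_+\big].$$
A strategic builder instead solves
$$V=\max_y E\big[\Pi(y;x+r)_+\big].$$
The maximum is attained, since the integrand is dominated by $B(x+r)$ and vanishes as $|y|\to\infty$. For an optimal $y$, the builder reveals on the event $A=\{\Pi(y;x+r)\ge0\}$. Its exercise probability is $q=1-\Pr[A]$, and its net option value is $v=V-B(x)$.

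The builder has only one decision with which to cancel all its positions. This limits what it can gain from having many assets.

**Proposition 1.** *Let $r$ have any mean-zero distribution whose covariance has top eigenvalue $\nu\in(0,\infty)$. Then $v\le\nu$. If $B=B(x)>\nu$, then*
$$q\le\frac{4\nu B}{(B+\nu)^2}.$$
*For every $B>\nu>0$, each bound is attained in some market.*

*Proof.* If $q=1$, then $V=B=0$. Otherwise let $a=E[r\mid A]$. Every trade $y'$ satisfies $E[\Pi(y';x+r)_+]\ge(1-q)\Pi(y';x+a)$, with equality at $y'=y$. Hence
$$y=y^0(x+a),\qquad V=(1-q)B(x+a).\tag{1}$$
By Cauchy–Schwarz, $(1-q)|a|\le\sqrt{\nu q(1-q)}$. Therefore
$$\sqrt B\le\sqrt V\le\sqrt{1-q}\,(\sqrt B+|a|)\le\sqrt{(1-q)B}+\sqrt{q\nu}.\tag{2}$$
The right side is at most $\sqrt{B+\nu}$, so $v\le\nu$. Writing $q=\sin^2\psi$ with $\psi\in[0,\pi/2)$, (2) gives $\tan(\psi/2)\le\sqrt{\nu/B}$. This yields the bound on $q$.

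For sharpness, take one pool with no fee, $m=0$ and $x=\sqrt B$. Let $r=\sqrt\nu\tan\psi$ with probability $\cos^2\psi$, and $r=-\sqrt\nu\cot\psi$ otherwise. Revealing always, only after a rise, or only after a fall yields at best
$$B,\qquad(\sqrt B\cos\psi+\sqrt\nu\sin\psi)^2,\qquad(\sqrt B\sin\psi-\sqrt\nu\cos\psi)^2.$$
If $\tan\psi=\sqrt{\nu/B}$, the second value is $B+\nu$. If $\tan(\psi/2)=\sqrt{\nu/B}$, the values are $B,B,\nu$, so the second plan is optimal and attains the bound on $q$. ∎

From now on returns are Gaussian. Let $D=y^0(x)-y\mathbf 1_A$ be the difference between the trade without the option and the trade actually executed. The next result is proved in Appendix A.

**Proposition 2.** *For every gap, fee vector and optimal trade:*

*(a) $q^0\le q\le e^{1-B/(8\theta\lambda)}$ and $v^0\le v\le8\theta\lambda\, e^{1-B/(8\theta\lambda)}$.*

*(b) There are absolute constants $c,C>0$ such that, if $B\ge C\lambda$,*
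$$q\le(1+Ce^{-cB/\lambda})\,q^0,\qquad v\le(1+Ce^{-cB/\lambda})\,v^0.$$

*(c) $E|D|\le5\sqrt\lambda\;q\sqrt{\log(e/q)}$, where the right side is $0$ at $q=0$.*

At a given gap, then, the backtest never overstates the problem, as [2] expected. Its relative error is small when the block is worth much more than $\lambda$.

### 2.2 Consecutive Slots

Without ePBS every block is executed, so the gap at commitment follows the **passive chain**
$$\bar x_{t+1}=T(\bar x_t)+\xi_t.$$
It has a unique stationary law (Lemma 1), which does not depend on $m$. For $\bar x$ drawn from this law, the backtest reports
$$P^0=E\,q^0(\bar x),\qquad W^0=E\,v^0(\bar x).$$

With ePBS, each builder solves the problem of Section 2.1, with any measurable tie-breaking. From an arbitrary $x_0$, the gap follows the **strategic chain**
$$x_{t+1}=x_t-y_t\mathbf 1_{A_t}+\xi_t=T(x_t)+\xi_t+D_t.\tag{3}$$
We allow for the trailing MEV discussed in [2]. After an empty slot, the stake may be any history-dependent amount of at least $m$. Otherwise it equals $m$.

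Let $q_t$ and $v_t$ be the exercise probability and net option value in slot $t$, given the history at commitment. Set $P_t^*=Eq_t$, $W_t^*=Ev_t$ and $P^*=\limsup_tP_t^*$.

## 3 Accuracy of the Backtest

### 3.1 Exercise Probability and Value

**Theorem 1.** *Fix $\theta\in(0,1)$ and $\Gamma>0$. There are constants $c,C>0$, depending only on $\theta$ and $\Gamma$, with the following property. For all $d$, $\Sigma$, $m$ and $x_0$, and all fees with $\gamma_i\le\Gamma\sqrt{\Sigma_{ii}}$,*
$$e^{-CK}\le P^0\le e^{-cK}$$
*and*
$$\limsup_{t\to\infty}\left(\Big|\frac{P_t^*}{P^0}-1\Big|+\Big|\frac{W_t^*}{W^0}-1\Big|\right)\le Ce^{-cK}.$$

The fee condition says that each pool's fee is at most $\Gamma$ standard deviations of its asset's one-slot return. Since $e^{-cK}\le(P^0)^{c/C}$, the backtest's own output bounds its relative error. The theorem covers $m=0$, where $K$ is the effective rank of $\Sigma$.

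Proposition 2 alone does not give this result. Blocks of small value are exponentially rare, but so are misses, and on those blocks $q$ can be large while $q^0=0$. The main step shows that such blocks are exponentially rarer than the backtested misses themselves. We then show that the price disturbances $D_t$ cause only a vanishing fraction of later misses. The proof is in Appendix B.

The constants in Theorem 1 are not optimized. The following upper bound is explicit and holds for all fees.

**Corollary 1.** *For $t\ge1$ and $\xi\sim N(0,\Sigma)$, we have $P_t^*\le2e\,E\,e^{-B(\xi)/(8\theta\lambda)}$. Without fees,*
$$P_t^*\le2e\cdot e^{-m/(8\theta\lambda)}\det\Big(I+\frac{\Sigma}{4\theta\lambda}\Big)^{-1/2}.$$

*Proof.* The function $g=e^{-B/(8\theta\lambda)}$ is even and log-concave. By Anderson's inequality [11], $Eg(u+\xi)\le Eg(\xi)$ for every $u$. Now
$$g(x_t)\le g(x_{t-1}+\xi_{t-1})+g(x_{t-1}-y_{t-1}+\xi_{t-1}),$$
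and $\xi_{t-1}$ is independent of $(x_{t-1},y_{t-1})$. Apply Proposition 2(a). ∎

**Example.** Take $m=0$ and $d$ identical, independent pools without fees. Then $K=d$ and
$$P^0=E\,\bar\Phi\Big(\frac{\chi_d}{2\sqrt\theta}\Big)\le\frac12\Big(1+\frac1{4\theta}\Big)^{-d/2}.$$
At $\theta=2/3$, a single pool of any depth gives $P^0=\pi^{-1}\arctan(2\sqrt\theta)\approx32.5\%$. With $d$ pools, both the backtested and the strategic rate are $O((8/11)^{d/2})$. Withholding forfeits the arbitrage profit in every pool, and that loss acts as a penalty.

### 3.2 Large Fees

The dependence on $\Gamma$ in Theorem 1 cannot be removed (see Appendix A for the proof).

**Proposition 3.** *Let $d=1$ and $\gamma_1=\Gamma\sqrt{\Sigma_{11}}$, and let the stake be $0$ in every slot. Then*
$$P^0\le\frac1{2\sqrt\Gamma},\qquad\liminf_{n\to\infty}\frac1n\sum_{t<n}P_t^*\ge1-\frac1{2\theta^{1/4}\sqrt\Gamma}.$$

Here the gap usually lies inside the no-trade band, where the backtest finds nothing to cancel. A strategic builder with nothing to lose bets anyway, and the bet usually fails.

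## 4 Mitigations

By Theorem 1, a static penalty calibrated to a small backtested rate $\alpha$ achieves $\alpha(1+O(\alpha^c))$ against strategic builders, with constants depending on $\theta$ and $\Gamma$. The theorem also lets us study large penalties through the simpler passive chain.

**Theorem 2.** *Fix $\theta$, $\Sigma$ and any fees, and let $\omega=\sqrt{1+4\theta}$.*

*(a) As $m\to\infty$,*
$$\log P^*\sim-\frac{m}{(\omega-1)\lambda}.$$

*(b) Add a pool whose asset is independent of the others, with LVR $\ell>0$ per slot and any fee. Let*
$$\ell^*=\frac{2\lambda}{1+\omega}.$$
*If $\ell<\ell^*$, the new pool strictly lowers $P^*$ for all sufficiently large $m$. If $\ell>\ell^*$, it strictly raises $P^*$ for all sufficiently large $m$.*

The proof is in Appendix A.

### 4.1 Penalties and the Option Window

In a fixed market, the stake needed for a target rate $\alpha\to0$ is asymptotic to $(\omega-1)\lambda\log(1/\alpha)$. To leading order, fees and the smaller eigenvalues do not enter. This gives a rate of exchange between the two mitigations proposed in [2]:

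| Option window | 8s | 6s | 4s | 2s |
|---|---|---|---|---|
| Stake in units of $\lambda\log(1/\alpha)$ | 0.915 | 0.732 | 0.528 | 0.291 |

### 4.2 New Markets

A new pool adds price risk to the block, which encourages withholding. It also adds arbitrage profit, which discourages it. Theorem 2(b) says which effect wins at large stakes, and the threshold does not depend on any fee. For an 8-second window, $\ell^*\approx0.686\lambda$. The one-asset prediction of [2], that more liquidity brings more exercise, therefore does not extend to liquidity in new markets.

## 5 Conclusion

In our model, with fees bounded relative to volatility, a backtest that reports rare misses is accurate in relative terms. Strategic trade sizes, their effect on later prices, and trailing MEV contribute only lower-order corrections. The miss rate is small when the stake and total LVR together are large compared with the largest single risk factor.

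These results do not certify the empirical figure of 0.82%. That figure averages over calm and volatile periods, and $K$ may be small in the periods that produce most misses. Theorem 1 also does not cover price jumps, gas costs, nonlinear price impact or builders who plan across slots. Propositions 2 and 3 suggest where an empirical correction should begin: with low-value blocks, including blocks that contain no arbitrage trade and so are absent from the sample of [2].

## References

[1] EIP-7732: Enshrined Proposer-Builder Separation. Ethereum Improvement Proposals, 2024.

[2] B. Mazorra, B. Öz, C. Schlegel, F. Wu. The Free Option Problem of ePBS. arXiv:2509.24849.

[3] J. Liu, B. Zhang, L. W. Cong, S. Li, X. Wang. From PBS to ePBS: the Microstructure of Block Building. arXiv:2607.11240.

[4] B. Mazorra, M. Pan, C. Schlegel. Competing Auctions in Intermediated Markets. arXiv:2606.06633.

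[5] Á. Cartea, S. Jaimungal, J. Walton. Foreign Exchange Markets with Last Look. arXiv:1806.04460.

[6] J. Milionis, C. C. Moallemi, T. Roughgarden, A. L. Zhang. Automated Market Making and Loss-Versus-Rebalancing. arXiv:2208.06046.

[7] J. Milionis, C. C. Moallemi, T. Roughgarden. Automated Market Making and Arbitrage Profits in the Presence of Fees. arXiv:2305.14604.

[8] A. Nezlobin, M. Tassy. Loss-Versus-Rebalancing under Deterministic and Generalized Block-Times. Preprint, 2025.

[9] D. Rudolf, N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24, 2018.

[10] G. Paouris, K. Tikhomirov, P. Valettas. Hypercontractivity and Lower Deviation Estimates in Normed Spaces. arXiv:1906.03208.

[11] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.

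[12] L. Breiman. On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10, 1965.

[13] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

## A Proofs

In both appendices we change the unit of money so that $\lambda=1$. Let $\sigma(y)=\sqrt{\theta y^\top\Sigma y}$ be the standard deviation of $\langle y,r\rangle$. It is a norm, and $\sigma(y)\le|y|$. When $y^0\ne0$,
$$q^0=\bar\Phi(z^0),\qquad z^0=\frac{B}{2\sigma(y^0)}\ge\frac{\sqrt B}2.$$
When $y^0=0$, we have $q^0=0$.

We use these standard normal estimates:

- For $z\ge0$, $z\le\phi(z)/\bar\Phi(z)\le z+1$ and $\bar\Phi(z)\le\frac12e^{-z^2/2}$.
- For $z\ge2$, $\bar\Phi(z)\ge e^{-z^2}$.

### Proof of Proposition 2

We first treat $q$ and $D$. If $y=0$, the builder always reveals. Then (1) gives $y^0=0$, so $q=q^0=0$ and $D=0$.

Suppose $y\ne0$. Put $z=\Pi(y;x)/(2\sigma(y))$ and $h=\phi(z)/\Phi(z)$. Then $q=\bar\Phi(z)$ and $a=h\theta\Sigma y/\sigma(y)$. By (1),
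$$|y-y^0|\le|a|\le\sqrt\theta\,h.\tag{4}$$
Let $k=E[Z\mid Z>z]=\phi(z)/q$. Jensen's inequality gives $e^{k^2}\le E[e^{kZ}\mid Z>z]\le e^{k^2/2}/q$, so
$$\phi(z)\le q\sqrt{2\log(1/q)}.\tag{5}$$

**Part (a) for $q$.** By (2), (4) and (5),
$$\sqrt{B/\theta}\le\frac{\sqrt{1-q}\;h}{1-\sqrt{1-q}}\le\frac{2\phi(z)}{q\sqrt{1-q}}\le\sqrt{\frac{8\log(1/q)}{1-q}}\le\sqrt{8\log(e/q)}.$$
The last step uses $q\log(1/q)\le1-q$. This is the upper bound.

For the lower bound we may assume $y^0\ne0$. The expected positive part of a normal variable increases strictly in both its mean and its standard deviation. Since $\Pi(y;x)\le B$, optimality of $y$ forces $\sigma(y)\ge\sigma(y^0)$. Hence $z\le z^0$.

**Part (c).** By (4), (5) and the upper bound just proved,
$$E|D|\le q\sqrt B+(1-q)h\le(\sqrt8+\sqrt2)\,q\sqrt{\log(e/q)}.$$

**Part (b) for $q$.** For large $B$, part (a) gives $z\ge2$ and $z^2\ge B/8-1$. By (1), $\Pi(y;x+a)\ge\Pi(y^0;x+a)$, so
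$$\Pi(y;x)\ge B-2\langle y-y^0,a\rangle\ge B-2h^2.$$
Also $\Pi(y;x)=2z\sigma(y)\le2z\sigma(y^0)+2zh$. Thus
$$B\le2z\sigma(y^0)+\Delta,\qquad\Delta:=2h(h+z)\le Ce^{-z^2/3}.$$
For large $B$ this forces $y^0\ne0$ and $z^0\le(1+2\Delta)z\le2z$. Therefore
$$\log\frac q{q^0}=\int_z^{z^0}\frac{\phi}{\bar\Phi}\le2\Delta z(2z+1)\le Ce^{-cB}.$$

**Values.** Fix $x$ and vary the stake. The value $V$ is convex in $m$, and $1-q$ is a subgradient for every optimal trade. So $v=V-B$ is locally Lipschitz with derivative $-q$ almost everywhere. By (2), $v\le2\sqrt{qB}+q$, which tends to $0$ as $m\to\infty$. Hence
$$v=\int_m^\infty q(m')\,dm',\qquad v^0=\int_m^\infty q^0(m')\,dm',\tag{6}$$
where the second identity is the tail formula for an expectation. Integrating the bounds on $q$ gives those on $v$. ∎

### Proof of Proposition 3

Here $\Sigma=1$ and $\gamma=\Gamma$. Since $\phi\le1/2$,
$$E(z+Z)_+=\int_{-\infty}^z\Phi\ \ge\int_{-\infty}^z2\phi\Phi=\Phi(z)^2.\tag{7}$$

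**The backtest.** Let $Y=y^0(\bar x)$. Stationarity gives
$$1=E[\bar x^2-T(\bar x)^2]=E[Y^2+2\Gamma|Y|].$$
Write $\bar x=u+\xi$ with $u$ independent of $\xi$. Applying (7) at $z=u-\Gamma$ and $z=-u-\Gamma$ gives $E[|Y|\mid u]\ge\frac12\Pr[Y\ne0\mid u]^2$. By Jensen's inequality, $\Pr[Y\ne0]\le\Gamma^{-1/2}$. Finally, $q^0\le\frac12\mathbf 1\{Y\ne0\}$.

**Strategic builders.** Every nonzero trade has positive value, so the optimal $y$ is nonzero. By (1), $V=(1-q)y^2$. Directly, $V=2\sqrt\theta\,|y|\,E(z+Z)_+$, where $\Phi(z)=1-q$. With (7) this gives
$$(1-q)|y|\ge2\sqrt\theta\,(1-q)^2.$$
On $A$ we have $2y(x+r)-y^2\ge2\Gamma|y|$. Hence (3) implies
$$Ex_{t+1}^2-Ex_t^2\le1-2\Gamma E[(1-q_t)|y_t|]\le1-4\Gamma\sqrt\theta\,(1-P_t^*)^2.$$
Sum over $t<n$, use $Ex_n^2\ge0$, and apply Cauchy–Schwarz. ∎

### Proof of Theorem 2

Both the original and the enlarged market satisfy the fee condition for some $\Gamma$, and $K\to\infty$ as $m\to\infty$. By Theorem 1, it suffices to prove the claims for $P^0$. Put
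$$s=\frac1{\omega-1}=\frac{1+\omega}{4\theta}.$$

**Part (a).** Let $Y=y^0(\bar x)$ and $X=-|Y|^2-2\langle Y,r\rangle$, so that $P^0=G(m):=\Pr[X>m]$. The vector $Y$ lies within $2|\gamma|$ of the previous slot's shock $\xi$, which is independent of $r$. So $(Y,r)/\sqrt m$ satisfies the Gaussian large deviation principle with speed $m$ and rate function
$$\tfrac12u^\top\Sigma^{-1}u+\tfrac1{2\theta}\,u'^\top\Sigma^{-1}u'.$$

The event $X>m$ corresponds to the open set $\{1+|u|^2+2\langle u,u'\rangle<0\}$. The rate function is continuous, so it has the same infimum on this set and on its closure. Minimizing over $u'$ leaves
$$\frac{u^\top\Sigma^{-1}u}2+\frac{(1+|u|^2)^2}{8\theta\,u^\top\Sigma u}\ \ge\ \frac{\omega^2|u|^2+2+|u|^{-2}}{8\theta}\ \ge\ s.$$
Equality holds throughout exactly when $u$ is a top eigenvector with $|u|^2=1/\omega$. Thus $\log G(m)\sim-sm$. Moreover, conditionally on $X>m$, the distance from $Y/\sqrt m$ to this set of minimizers tends to $0$ in probability.

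**Part (b).** Let $z_m=(m+|Y|^2)/(2\sigma(Y))$. For $k\ge0$,
$$\frac{G(m+k)}{G(m)}=E\Big[\frac{\bar\Phi(z_{m+k})}{\bar\Phi(z_m)}\,\Big|\,X>m\Big].$$
In conditional probability, $z_m\to\infty$, $z_{m+k}/z_m\to1$, and
$$\frac{z_{m+k}^2-z_m^2}2=\frac{k(2m+2|Y|^2+k)}{8\sigma(Y)^2}\to sk.$$
The integrand is at most $1$, so $G(m+k)/G(m)\to e^{-sk}$. Taking reciprocals extends this to all real $k$. Thus the tail of $e^X$ is regularly varying with index $-s$.

The new pool adds to $X$ an independent term $X'=-Y'^2-2Y'r'$. Here $Y'$ is its stationary trade, which is nonzero with positive probability, and $r'\sim N(0,\theta\ell)$. For $s'>0$,
$$Ee^{s'X'}=E\exp\big(s'(2\theta\ell s'-1)Y'^2\big).$$
Note that $\ell^*=1/(2\theta s)$.

If $\ell>\ell^*$, Fatou's lemma gives
$$\liminf_{m\to\infty}\frac{\Pr[X+X'>m]}{G(m)}\ge Ee^{sX'}>1.$$

If $\ell<\ell^*$, then $Ee^{sX'}<1$, and $Ee^{s'X'}<\infty$ for some $s'>s$. We use Breiman's lemma [12]: if $U,U'\ge0$ are independent, the tail of $U$ is regularly varying with index $-s$, and $U'$ has a finite moment of some order above $s$, then $\Pr[UU'>u]/\Pr[U>u]\to E[U'^s]$ as $u\to\infty$. With $U=e^X$ and $U'=e^{X'}$, the ratio above converges to $Ee^{sX'}<1$. ∎

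## B Proof of Theorem 1

In this appendix, constants and the meaning of "large $K$" depend only on $\theta$ and $\Gamma$. The vector $w$ has law $N(0,(1-\theta)\Sigma)$.

We use two facts about a standard Gaussian vector $g$ [13]:

- **Concentration.** If $F$ is 1-Lipschitz, then $\operatorname{Var}F(g)\le1$ and $\Pr[F(g)\le EF(g)-\delta]\le e^{-\delta^2/2}$.
- **Isoperimetry.** If $\Pr[g\in S]\ge\bar\Phi(z)$, then $\Pr[\operatorname{dist}(g,S)\le\delta]\ge\bar\Phi(z-\delta)$.

**Lemma 1.** *The passive chain has a unique stationary law. If $\bar x_t$ is a stationary passive chain driven by the same shocks as $x_t$, then*
$$\limsup_tE|x_t-\bar x_t|\le C\limsup_tE|D_t|.$$

*Proof.* Suppose $|\xi_{t,i}|\ge2\gamma_i$. Then coordinate $i$ of $T(\bar x_{t+1})$ equals $\gamma_i\operatorname{sign}\xi_{t,i}$, whatever the earlier state. These events are independent over $t$, and each has probability at least $1-\rho^2:=2\bar\Phi(2\Gamma)$. So each coordinate is almost surely determined by finitely many past shocks. This gives existence and uniqueness.

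Now run two passive chains from $x$ and $x'$ with common shocks. The difference in each coordinate never grows, and it vanishes two steps after such an event. After $n\ge0$ steps, the expected squared distance is therefore at most $\rho^{2(n-1)}|x-x'|^2$. The expected distance is at most $\rho^{n-1}|x-x'|$.

Let $x^{(k)}$ follow the strategic chain up to time $k$ and the passive rule afterwards. By (3), $x^{(k+1)}$ and $x^{(k)}$ differ by $D_k$ at time $k+1$. Later shocks are independent of both states. Telescoping gives
$$E|x_t-\bar x_t|\le\rho^{t-1}E|x_0-\bar x_0|+\sum_{k<t}\rho^{t-k-2}E|D_k|.$$
The claim follows, since $E|D_k|\le5$ by Proposition 2(c). ∎

**Lemma 2.** *There is $c_0\in(0,1)$ such that, for large $K$ and all $u\in\mathbb R^d$,*
$$\Pr[B(u+w)\le c_0K]\le e^{-c_0K}.$$
*Consequently, $Ee^{-B(u+w)/8}\le2e^{-c_0K/8}$.*

*Proof.* The function $u_i\mapsto E(|u_i+w_i|-\gamma_i)_+^2$ is even and convex, so it is smallest at $0$. Its value there is at least $\Sigma_{ii}\,E(\sqrt{1-\theta}\,|Z|-\Gamma)_+^2$. Hence $EB(u+w)\ge cK$.

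The variable $F=\sqrt{B(u+w)}$ is a 1-Lipschitz function of a standard Gaussian vector. So $(EF)^2\ge cK-1$, and $\Pr[F\le EF/2]\le e^{-(EF)^2/8}$. ∎

**Lemma 3.** *For all $K\ge1$, $e^{-CK}\le P^0\le e^{-cK}$.*

*Proof.* We can write $\bar x=u+w$ with $u$ independent of $w$. For large $K$, the upper bound follows from Lemma 2 and Proposition 2(a). For bounded $K$, it follows from $P^0\le1/2$.

For the lower bound, let $Y=y^0(\bar x)$ and let $\xi$ be the previous shock. Then $|Y-\xi|\le2|\gamma|\le2\Gamma\sqrt K$. Let $n$ be a unit top eigenvector of $\Sigma$. Consider the event
$$(2\Gamma+1)\sqrt K\le\langle n,\xi\rangle\le(2\Gamma+2)\sqrt K,\qquad|\xi-\langle n,\xi\rangle n|^2\le2K.$$
The two conditions are independent. The first has probability at least $e^{-CK}$, and the second at least $1/2$ by Markov's inequality. On this event, $B\le CK$ and $\sigma(Y)\ge\sqrt\theta\,\langle n,Y\rangle\ge\sqrt{\theta K}$. So $z^0\le C\sqrt K$ and $q^0\ge e^{-CK}$. ∎

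The next lemma shows that low-value blocks are much rarer than backtested misses.

**Lemma 4.** *There is $c_1>0$ such that, for large $K$ and all $u\in\mathbb R^d$,*
$$\Pr[B(u+w)\le c_1K]\le e^{-c_1K}\big(Eq^0(u+w)+P^0\big).$$

*Proof.* Write $w=\sqrt{1-\theta}\,\Sigma^{1/2}g$ with $g$ standard Gaussian. Define
$$\beta(g)=B(u+w),\qquad S_b=\{\beta\le b\},\qquad Q=Eq^0(u+w).$$
The function $\beta$ is convex, and $|\nabla\beta|=\kappa\,\sigma(y^0)$ with $\kappa=2\sqrt{(1-\theta)/\theta}$.

*A doubling inequality.* Let $b>0$. Suppose $g$ is within distance $\delta$ of $S_b$ but lies outside $S_{2b}$. Convexity gives
$$\delta|\nabla\beta(g)|\ge\beta(g)-b\ge\beta(g)/2,$$
so $z^0\le\kappa\delta$ at that point. By Markov's inequality, such points have total probability at most $Q/\bar\Phi(\kappa\delta)$. Isoperimetry now gives
$$\Pr[S_b]\ge\bar\Phi(z)\quad\Longrightarrow\quad\Pr[S_{2b}]\ge\bar\Phi(z-\delta)-\frac{Q}{\bar\Phi(\kappa\delta)}.\tag{8}$$

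*Parameters.* Let $\zeta=\sqrt{c_0}$. For large $K$, Lemma 2 gives
$$\Pr[S_{c_0K}]<\bar\Phi(\zeta\sqrt K).\tag{9}$$
By Lemma 3, there is a constant $M$ with $e^{-MK}\le e^{-K}P^0$. Set
$$\eta=\frac{\zeta}{4(1+4\kappa^2)},\qquad\delta=2\eta\sqrt K,\qquad J=\Big\lceil\frac{\sqrt{2M}}\eta\Big\rceil,\qquad b=2^{-J}c_0K.$$
We claim that $\Pr[S_b]\le\max\{e^{-MK},e^{-\eta^2K}Q\}$. This proves the lemma with $c_1=\min\{2^{-J}c_0,\eta^2\}$.

*Iteration.* Suppose the claim fails, and write $\Pr[S_b]=\bar\Phi(z_0)$. Then $z_0\le\sqrt{2MK}$ and $Q\le e^{\eta^2K}\bar\Phi(z_0)$. Put $z_j=z_0-j\eta\sqrt K$. We show by induction that
$$\Pr[S_{2^jb}]\ge\bar\Phi(z_j)\qquad\text{for }0\le j\le J.$$

Assume this for some $j<J$. By (9), $z_j>\zeta\sqrt K$, so $z_j-\delta\ge\zeta\sqrt K/2$. The interval $[z_j-\delta,z_{j+1}]$ has length $\eta\sqrt K$. Integrating $\phi/\bar\Phi$ over it gives
$$\bar\Phi(z_j-\delta)\ge e^{\zeta\eta K/2}\,\bar\Phi(z_{j+1}).$$
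For large $K$ we have $\kappa\delta\ge2$, and so
$$\frac Q{\bar\Phi(\kappa\delta)}\le e^{(1+4\kappa^2)\eta^2K}\,\bar\Phi(z_0)\le e^{\zeta\eta K/4}\,\bar\Phi(z_{j+1}).$$
Since $e^{\zeta\eta K/2}-e^{\zeta\eta K/4}\ge1$ for large $K$, (8) completes the induction step.

Finally, $z_J\le0$, so $\Pr[S_{c_0K}]\ge1/2$. This contradicts (9). ∎

The function $q^0$ can be steep, or even discontinuous, where $B$ is small. We cut that region out. Below, $f$ stands for either $q$ or $v$.

**Lemma 5.** *For $b\ge4$, let $\chi=\min\{1,(\sqrt B-\sqrt b+1)_+\}$ and $\tilde f=\chi f^0$. Then $\tilde f$ is $Ce^{-b/64}$-Lipschitz, and*
$$0\le f^0-\tilde f\le C\,\mathbf 1\{B\le b\}.$$

*Proof.* The display follows from Proposition 2(a). Since $y^0$ is 1-Lipschitz, it suffices to prove the Lipschitz bound with $y^0$ as the variable. Where $B\ge1$ and $y^0\ne0$,
$$|\nabla z^0|\le\frac{|y^0|}{\sigma(y^0)}+\frac{B}{2\sigma(y^0)^2}\le2z^0+2(z^0)^2.$$
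Hence $|\nabla q^0|\le Ce^{-(z^0)^2/4}\le Ce^{-B/16}$. By (6), $|\nabla v^0|\le Ce^{-B/16}$ there as well.

The cutoff $\chi$ is 1-Lipschitz and vanishes unless $B\ge b/4$. Also $f^0\le Ce^{-B/8}$. The product rule gives the claimed bound away from $y^0=0$. At that point $\tilde f$ is continuous: if $m<1$ then $\chi$ vanishes nearby, and if $m\ge1$ then $f^0\to0$. ∎

### Completing the proof

Lemma 3 is the first assertion of the theorem. For bounded $K$, the second assertion follows by enlarging $C$. Indeed, $P_t^*$ and $W_t^*$ are bounded, $P^0\ge e^{-CK}$, and (6) with Lemma 3 at stake $m+1$ gives $W^0\ge e^{-C(K+1)}$.

So let $K$ be large, and take $b=c_1K$ in Lemma 5. Write $\varepsilon$ for any bound of the form $Ce^{-cK}$, which may change from line to line.

**Step 1: low-value blocks.** Let $x$ be either $\bar x$ or $x_t$ with $t\ge1$. In both cases $x=u+w$ with $u$ independent of $w$, so Lemma 4 applies conditionally on $u$. Using $q^0\le\tilde q+\mathbf 1\{B\le b\}$ and rearranging,
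$$\Pr[B(x)\le b]\le\varepsilon\big(E\tilde q(x)+P^0\big).\tag{10}$$
In particular,
$$\Pr[B(\bar x)\le b]\le\varepsilon P^0,\qquad|E\tilde f(\bar x)-Ef^0(\bar x)|\le\varepsilon P^0.\tag{11}$$

**Step 2: the change in prices.** The function $q\mapsto q\sqrt{\log(e/q)}$ is increasing on $[0,1]$. Treating $q\le P^0$ and $q>P^0$ separately,
$$q\sqrt{\log(e/q)}\le(q+P^0)\sqrt{\log(e/P^0)}.$$
Proposition 2(c) and Lemma 3 then give $E|D_t|\le C\sqrt K\,(P_t^*+P^0)$. By Lemma 1, Lemma 5 and (11),
$$\limsup_t\big|E\tilde f(x_t)-Ef^0(\bar x)\big|\le\varepsilon\,(P^*+P^0).\tag{12}$$

**Step 3: the change in trades.** Evaluate $B$ at the base stake $m$. For $t\ge1$,
$$|f_t-\tilde f(x_t)|\le\varepsilon\tilde f(x_t)+C\,\mathbf 1\{B(x_t)\le b\}+Ce^{-B(x_t)/8}\,\mathbf 1\{\text{slot }t-1\text{ is empty}\}.$$
To see this, note that the stake is at least $m$. By Proposition 2(a), both $f_t$ and $\tilde f(x_t)$ therefore lie in $[0,Ce^{-B(x_t)/8}]$. This covers the cases where an indicator equals $1$. In the remaining case the stake is $m$ and $\tilde f(x_t)=f^0(x_t)$, so Proposition 2(a) and (b) apply.

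Whether slot $t-1$ is empty is decided before $w_{t-1}$ is drawn. By Lemma 2, the last term has expectation at most $\varepsilon P_{t-1}^*$. Taking expectations and using (10) and (12),
$$\limsup_t\big|Ef_t-Ef^0(\bar x)\big|\le\varepsilon\big(Ef^0(\bar x)+P^*+P^0\big).\tag{13}$$

**Step 4: miss rates.** For $f=q$, (13) gives $\limsup_t|P_t^*-P^0|\le\varepsilon(P^*+P^0)$. For large $K$ this implies $P^*\le2P^0$. Hence
$$\limsup_t|P_t^*-P^0|\le\varepsilon P^0.$$

**Step 5: values.** For $f=v$, (13) now gives $\limsup_t|W_t^*-W^0|\le\varepsilon(W^0+P^0)$. It remains to show that $P^0\le CKW^0$.

Let $\mathcal G$ be the set of gaps with $B>b$ and $q^0\ge P^0/4$. By (11),
$$E[q^0(\bar x);\ \bar x\in\mathcal G]\ge P^0/2.$$
On $\mathcal G$ we have $B\ge1$ and, by Lemma 3, $z^0\le C\sqrt K$. Raising the stake by at most $1/K$ raises $z^0$ by at most $z^0/K$. It therefore lowers $\log q^0$ by at most $(z^0/K)(2z^0+1)\le C$. By (6), $v^0\ge cq^0/K$ on $\mathcal G$. Hence $W^0\ge cP^0/K$, and
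$$\limsup_t|W_t^*-W^0|\le\varepsilon W^0.\qquad∎$$
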